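\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\key}{\mathit{key}}
\newcommand{\spread}{\mathit{spread}}
\newcommand{\dist}{\mathit{dist}}

\begin{document}
\title{Removing the Heap from Dijkstra's Algorithm by Preprocessing Lower Bounds, and All-Pairs Shortest Paths in $O(ne)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortest paths can be computed without a heap when the graph is acyclic or unweighted. We show that, after preprocessing, the heap can be avoided in every directed graph. The preprocessing needs only lower bounds on the edge weights. It reweights the graph by an approximate analytic center of the potentials that are feasible for these bounds.

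We give two deterministic algorithms for directed graphs with $n$ vertices, $e\ge n$ edges and real weights. Algorithm $SP_C$ spends $e^{1+o(1)}$ time once on nonnegative lower bounds. Afterwards, for any source and any weights that exceed the bounds by at most a constant factor, it finds all shortest path costs in $O(e\log\alpha(e,n))$ time, where $\alpha$ is the inverse Ackermann function. Algorithm $AP_C$ solves the all-pairs problem for arbitrary real weights without negative cycles in $O(ne)$ time, preprocessing included, and it only adds and compares weights. The best earlier bounds known to us for that problem are $O(ne+n^2\log\log n)$ for directed graphs and $O(ne\log\alpha(e,n))$ for undirected graphs.
\end{abstract}

\section{Introduction}

In the single source shortest path (SSSP) problem we are given a directed graph with $n$ vertices, $e$ weighted edges and a source $v_0$, and we want the least cost of reaching each vertex from $v_0$. The all-pairs (APSP) problem asks the same question for every source. In this paper the weights are real numbers, so they cannot be used to index an array of buckets.

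Dijkstra's algorithm \cite{dijkstra} fixes vertices one at a time in order of cost, and takes $O(e+n\log n)$ time with Fibonacci heaps \cite{ft}. Garg \cite{garg}, generalizing Crauser et al.\ \cite{crauser}, used incoming edges and lower bounds to fix vertices without consulting the heap. His algorithm $SP_2$ takes $O(e)$ time on acyclic and on unweighted graphs, but its worst case is that of Dijkstra's algorithm. We ask whether lower bounds can bring every directed graph down to $O(e)$ time per source. We show that they can when all sources are wanted, and that otherwise they come within a factor $\log\alpha(e,n)$ after almost linear preprocessing.

Our first algorithm, $SP_C$, is given in advance the graph and a lower bound $\ell(a)\ge0$ on the weight of each edge $a$. It preprocesses them in $e^{1+o(1)}$ time. A query consists of a source and actual weights $w\ge\ell$ such that every cycle weighs at most $\kappa$ times its lower bound. The query takes $O(e(\kappa+\log\alpha(e,n)))$ time and relaxes each edge at most once. We may take $\kappa=1$ for an acyclic graph with any nonnegative weights, and for any graph whose nonnegative weights are known in advance.

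The main idea is the choice of a reweighting. Among the vertex potentials that keep all reduced lower bounds $\lambda(a)$ positive, consider one that maximizes $\sum_a\ln\lambda(a)$. This is the analytic center used in interior point methods \cite{sonnevend}. At this point the numbers $1/\lambda(a)$ form a circulation. It follows that, for every source, the reduced costs at the two ends of an edge $a$ differ by $O(\kappa)$ multiples of $\lambda(a)$ on average. The triangle inequality of a directed graph bounds this difference on one side only, and the circulation supplies the other side. We can then fix vertices by raising lower bounds on their costs in equal increments, and $O(\kappa e)$ increments suffice.

The factor $\log\alpha$ comes from maintaining minimum labels over intervals of vertices. Our second algorithm, $AP_C$, removes it for the all-pairs problem by alternating runs on the graph and on its reverse. The total time is $O(ne)$.

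There is a long line of work on this bound. Johnson's reweighting \cite{johnson} with Fibonacci heaps gives $O(ne+n^2\log n)$. Thorup \cite{thorup} replaced the heap by a hierarchy of components and solved undirected SSSP with integer weights in linear time. Hagerup \cite{hagerup} extended the hierarchy to directed graphs. For real weights, Pettie and Ramachandran \cite{pr} obtained $O(ne\log\alpha(e,n))$ for undirected APSP, and Pettie \cite{pettie} obtained $O(ne+n^2\log\log n)$ for directed APSP. Pettie \cite{pettieisaac} also showed that $O(ne\log\alpha(e,n))$ additions and comparisons suffice in the directed case, and left an efficient implementation open. Algorithm $AP_C$ meets or improves all three real-weight bounds. For directed graphs the gain in running time is on sparse inputs, with $e=o(n\log\log n)$.

The closest work is that of Orlin and V\'egh \cite{ov}, who solve directed APSP in $O(ne)$ time for integer weights on a word RAM. The idea of reweighting a directed graph so that Thorup's undirected hierarchy applies is theirs. Their reweighting places every edge on a cycle of edges that are not much heavier. The example in Section~\ref{sec:bg} shows why this is not enough when buckets have to be found by comparisons. Pettie \cite{pettie} proved that hierarchy-based directed SSSP needs $\Omega(n\log n)$ time in the worst case, even when the hierarchy is given. As noted in \cite{ov}, that lower bound does not cover reweighting.

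Several other ingredients are borrowed. The recursion of $SP_C$ follows \cite{thorup}. Grouping components along a spanning tree, so that they can be bucketed late, follows \cite{pr}. Our bucket structure is a relative of the radix heap \cite{amot}. Using the results of one run to speed up another goes back to \cite{pettie,pettieisaac}.

For a single source without preprocessing, Duan et al.\ \cite{duan25,duan26} broke the sorting barrier on directed graphs, and Grishin and Zabokritskiy \cite{gz} reached $O(n\sqrt{\log n}(\log\log n)^{1/4})$ for $e=O(n)$. Gholami and Hajiaghayi \cite{gh} give $O(e(\log^*n)^2)$ for undirected graphs. Because of its preprocessing, $SP_C$ does not improve these bounds when only one query is asked.

In summary, Section~\ref{sec:center} computes the reweighting, Section~\ref{sec:sp} presents $SP_C$, and Section~\ref{sec:ap} presents $AP_C$.

\section{Background and Notation}\label{sec:bg}

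The input graph $(V,E)$ has no loops or parallel edges, and $e\ge n$. We write $\log x$ for $\max(1,\log_2x)$. The machine is a RAM with $O(\log n)$-bit words for indices and counters. Real numbers can be added, subtracted and compared, and the preprocessing also halves them. Section~\ref{sec:ap} removes subtraction and halving when the weights are known in advance.

Let $\ell:E\to\mathbb R_{\ge0}$ and $1\le\kappa\le n$. Weights $w$ are {\em $\kappa$-close} to $\ell$ if $w(a)\ge\ell(a)$ for every edge $a$ and $w(Z)\le\kappa\,\ell(Z)$ for every directed cycle $Z$. This holds in particular if $\ell\le w\le\kappa\ell$.

For a {\em potential} $\pi:V\to\mathbb R$, the reduced weight of an edge $a=(u,v)$ is $w_\pi(a)=w(a)+\pi(u)-\pi(v)$. Reduction changes the cost of every path from $x$ to $y$ by $\pi(x)-\pi(y)$. A {\em circulation} is a function $f:E\to\mathbb R_{\ge0}$ with inflow equal to outflow at every vertex. It is a nonnegative combination of simple cycles, so $\sum_af(a)w_\pi(a)=\sum_af(a)w(a)$.

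A graph with lower bounds is {\em normal} if it is strongly connected, has at least two vertices and no loops, and every cycle has positive $\ell$-weight. Parallel edges are allowed here. We develop the algorithms for normal graphs and reduce the general case to this one.

We use three published results, all deterministic. For an edge $a$ of a normal graph, let $\mu(a)>0$ be the least number such that $a$ lies on a cycle whose edges all have $\ell$-weight at most $\mu(a)$.

\begin{fact}[Tarjan \cite{tarjan}]\label{f:mu}
The tree that records how strong components merge, as edges are added in order of weight, can be built in $O(e\log e)$ time using only comparisons of weights.
\end{fact}

This gives every $\mu(a)$, which is the larger of $\ell(a)$ and the weight at which the ends of $a$ merge.

\begin{fact}[van den Brand et al.\ \cite{flow}]\label{f:flow}
In a network with $N$ arcs whose demands, costs and capacities are polynomially bounded integers, an exact minimum cost flow can be computed in $N^{1+o(1)}$ time.
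\end{fact}

\begin{fact}[Pettie \cite{splitfindmin}]\label{f:sf}
Start with one sequence of $n$ keyed elements. Any $O(e)$ operations that split a sequence, decrease a key, or report the minimum key in the sequence of a given element can be performed online in $O(e\log\alpha(e,n))$ time, using only comparisons of keys.
\end{fact}

Our running example is a {\em broom}. It has a path of $q\ge2$ edges from $x$ to $y$, and $q$ leaves $z_i$ with edges $(y,z_i)$ and $(z_i,x)$. All weights are $1$, so the graph is already balanced in the sense of \cite{ov}. Suppose the leaves are reached from outside with arbitrary costs in $[0,q]$. Distributing them among buckets of width $1$ takes $\Omega(q\log q)$ comparisons. Yet all their labels are final, because a path between two leaves costs $q+2$.

\section{Preprocessing: Centering the Lower Bounds}\label{sec:center}

Throughout this section the graph is normal. We call a potential $\pi$ {\em centered} if $\lambda=\ell_\pi$ is positive on every edge and there is a circulation $f$ with
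\begin{equation}\label{eq:center}
f(a)\ge\frac1{\lambda(a)}\ \text{ for all }a,\qquad \sum_af(a)\ell(a)\le64e .
\end{equation}
The circulation is needed only in the analysis.

In the broom, reweight so that the path edges have $\lambda=(q+2)/(3q)$ and the edges at the leaves have $\lambda=(q+2)/3$. Then $f=1/\lambda$ is a circulation of weight $e$, so this reweighting is centered. It moves most of the weight of the shared path onto the leaves.

\begin{lemma}\label{lem:var}
Let $\pi$ be centered and let $w$ be $\kappa$-close to $\ell$. If $d:V\to\mathbb R$ satisfies $d(v)-d(u)\le w_\pi(a)$ for every edge $a=(u,v)$, then
\[
\sum_{a=(u,v)}\frac{|d(v)-d(u)|}{\lambda(a)}\le128\kappa e .
\]
\end{lemma}
\begin{proof}
Put $x(a)=d(v)-d(u)$. Since $f$ is a circulation, $\sum f(a)x(a)=0$. Hence $\sum f(a)|x(a)|$ is twice the sum of the positive terms. As $w_\pi\ge\lambda>0$, it is at most $2\sum f(a)w_\pi(a)=2\sum f(a)w(a)$. By decomposing $f$ into cycles, this is at most $2\kappa\sum f(a)\ell(a)$. Now apply \eqref{eq:center}.
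\end{proof}

We first center a graph with small integer costs. The logarithmic objective is replaced by a bundle of parallel arcs, as is usual for convex cost flows.

\begin{lemma}\label{lem:int}
Let $H$ be a directed graph on at most $n$ vertices, possibly with loops and parallel edges, with integer costs $c\ge0$. Let $P,J$ be positive integers and let $F$ be a set of at most $P/8$ edges. Suppose every edge of $F$ lies on a cycle of cost less than $2^J$, and on no cycle of cost less than $P$. Then there are an integer potential $p$ with values in $[-n^22^J,0]$ and a circulation $g$ such that, with $s=c_p$,\\
(a) $s\ge0$ on all edges, and $s\ge2$ on $F$;\\
(b) $g(a)\ge1/(2s(a))$ for all $a\in F$;\\
(c) $\sum_ag(a)c(a)\le2|F|$.\\
The potential $p$ is found by two minimum cost flow computations.
\end{lemma}
\begin{proof}
For each $a\in F$ and $0\le j\le J$, create a {\em discounted} arc parallel to $a$ with cost $c(a)-2^j$ and capacity $2^{J-j}$. For every edge $a$ of $H$, create a {\em plain} arc with cost $c(a)$ whose capacity exceeds the total discounted capacity. Compute a minimum cost circulation. Its residual graph has no negative cycle. Add a root with an arc of cost $0$ to every vertex, and let $p(v)$ be the distance from the root to $v$ in the residual graph.

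To find $p$, ship one unit from the root to each vertex at minimum cost, with capacities too large to matter. The optimum is $\sum_vp(v)$, so every arc that carries flow has reduced cost zero. A search from the root along these arcs yields $p$.

In an optimal circulation, every cycle that carries flow has nonpositive cost. All arcs cost at least $-2^J$, so an arc that carries flow costs at most $n2^J$. Thus every residual arc costs at least $-n2^J$, which gives the range of $p$.

The potential $p$ is an optimal dual solution, so it satisfies complementary slackness with every optimal circulation. Take an optimal circulation from which all cycles of plain arcs have been removed. Each remaining cycle uses a discounted arc, so no plain arc is saturated, and hence $s\ge0$. Define $g(a)$ as $2^{-J}$ times the total flow on the arcs of $a$.

If $s(a)>0$, the plain arc of $a$ is empty and only the discounted arcs with $2^j\ge s(a)$ can carry flow. So $g(a)s(a)\le2$ on $F$, and $g(a)s(a)=0$ elsewhere. Since $\sum g(a)c(a)=\sum g(a)s(a)$, we get (c).

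Let $a\in F$. Every cycle through $a$ costs at least $P$, so (c) gives $g(a)\le2|F|/P\le1/4$. If $s(a)<2$, the arc with $j=1$ would be saturated and $g(a)\ge1/2$. This proves (a). The values of $s$ on a cycle are nonnegative and sum to its cost, so $s(a)<2^J$. The least $j$ with $2^j>s(a)$ therefore satisfies $j\le J$ and $2^j\le2s(a)$. Its arc is saturated, which proves (b).
\end{proof}

Real lower bounds may range over arbitrarily many orders of magnitude. We split the edges into classes by $\mu$, center each class separately, and combine the potentials.

\begin{theorem}\label{thm:center}
A centered potential of a normal graph can be computed in $e^{1+o(1)}$ time.
\end{theorem}
\begin{proof}
Let $P$ be the least power of two with $P\ge8e$. Put $M=P^5$ and $2^J=MP^2$. Let $\theta_1$ be the least value of $\mu$, and let $\theta_{i+1}$ be the least value of $\mu$ that is at least $M\theta_i$. {\em Class} $i$ is $E_i=\{a:\theta_i\le\mu(a)<M\theta_i\}$, and its {\em unit} is $\eta_i=\theta_i/P$. Classes and terms with an index out of range are omitted below.

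All edges on the cycle that defines $\mu(a)$ have $\mu$-value at most $\mu(a)$. So, for every $i$, each connected component formed by the edges of classes $\le i$ is strongly connected.

{\em The instances.} Obtain $H_i$ by contracting the components of classes $\le i-2$ and keeping those edges of $E_{i-1}\cup E_i\cup E_{i+1}$ that have $\ell(a)<M^2\theta_i$. This keeps all of $E_{i-1}\cup E_i$. Give them costs $c_i(a)=\lfloor\ell(a)/\eta_i\rfloor$, and let $F=E_i$. Every contracted edge has
\[
\ell(a)<M\theta_{i-2}\le\theta_{i-1}\le\theta_i/M<\eta_i .
\]

Let $a\in E_i$. The cycle that defines $\mu(a)$ yields a cycle of $H_i$ through $a$ of cost less than $nMP\le2^J$. Conversely, let $Z$ be a simple cycle of $H_i$ through $a$. By inserting paths inside the contracted components, it lifts to a simple cycle $\hat Z$ of the graph. Some edge of $\hat Z$ has $\ell$-weight at least $\theta_i$. That edge is not contracted, so $c_i(Z)\ge P$. Moreover,
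\begin{equation}\label{eq:lift}
\ell(\hat Z)\le\eta_i(c_i(Z)+n)\le2\eta_ic_i(Z).
\end{equation}

Lemma~\ref{lem:int} therefore applies, and gives $p_i$, $s_i$ and $g_i$. Regard $p_i$ as a function on $V$ that is constant on the contracted components; it is zero on isolated vertices of $H_i$. Define
\[
\pi=\tfrac14\sum_i\eta_ip_i .
\]

{\em The reduced bounds.} Fix $a=(u,v)\in E_j$ and put $\Delta_i=\eta_i(p_i(u)-p_i(v))$. The range of $p_i$ gives $|\Delta_i|\le MP^3\theta_i$. There are four cases.
\begin{itemize}
\item For $i\ge j+2$, the edge is contracted and $\Delta_i=0$.
\item For $i=j$, we have $\ell(a)+\Delta_j\ge\eta_js_j(a)$.
\item For $i=j\pm1$, we have $\ell(a)+\Delta_i\ge0$. This follows from $s_i\ge0$ if $a$ is in $H_i$, and from $\ell(a)\ge M^2\theta_i$ otherwise.
\item The terms with $i\le j-2$ have total absolute value at most $2MP^3\theta_{j-2}\le2P^3\theta_j/M\le\eta_j$.
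\end{itemize}
Since $s_j(a)\ge2$, we conclude that
\begin{equation}\label{eq:slack}
4\lambda(a)=4\ell(a)+\sum_i\Delta_i\ge\tfrac12\eta_js_j(a)>0 .
\end{equation}

{\em The circulation.} Decompose $g_i$ into simple cycles, discard those that avoid $E_i$, lift the others, and divide by $\eta_i$. Call the result $f_i$. By Lemma~\ref{lem:int}(b) and \eqref{eq:slack}, $f_i(a)\ge1/(16\lambda(a))$ on $E_i$. By Lemma~\ref{lem:int}(c) and \eqref{eq:lift}, $\sum_af_i(a)\ell(a)\le4|E_i|$. So $f=16\sum_if_i$ satisfies \eqref{eq:center}.

{\em The time.} The classes come from Fact~\ref{f:mu} and sorting, and the contracted components from union-find. Isolated vertices of $H_i$ are not stored. Each edge occurs in at most three instances, and each cost is found with $O(\log e)$ doublings, subtractions and comparisons. The networks have $O(e\log e)$ arcs in total and their numbers are polynomial in $e$, so we apply Fact~\ref{f:flow} to their disjoint union. Each stored product $\eta_ip_i(\cdot)$ takes $O(\log e)$ additions. The contracted components are nested, so one top-down pass sums these products into $\pi$.
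\end{proof}

\section{Algorithm $SP_C$: Using Lower Bounds in Place of a Heap}\label{sec:sp}

Until Theorem~\ref{thm:sp}, the graph is normal, $\pi$ is centered, and $w$ is $\kappa$-close to $\ell$. All costs refer to $w_\pi\ge\lambda$. The algorithm starts from arbitrary labels $D[v]$, not all infinite. We write $\cost[v]$ for the minimum over $x$ of the initial label of $x$ plus the distance from $x$ to $v$. Instead of ordering the vertices, we keep one lower bound $C[X]$ for each set $X$ in a hierarchy. The hierarchy is built from $\lambda$ during preprocessing, in $O(e\log e)$ time.

\emph{Clusters.} Let $t_1$ be the least value of $\lambda$, and let $t_{j+1}$ be the least value that is at least $2t_j$. An edge has {\em level} $j$ if $t_j\le\lambda(a)<2t_j$. Ignoring directions, a {\em cluster} is a set $X$ of two or more vertices that is a connected component of the edges of level $\le j$, for some $j$. For the least such $j$, its {\em width} is $\tau(X)=t_j/2$. Its {\em children} are the components of the edges of level $<j$ inside it, and each is a cluster or a single vertex. Two properties are immediate.

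(P1) An edge between different children of $X$ has reduced weight at least $2\tau(X)$.

(P2) A child cluster $Y$ of $X$ has $2\tau(Y)\le\tau(X)$.

\emph{Blocks.} Let $T$ be a minimum spanning tree for $\lambda$, again ignoring directions. Every cluster $X$ induces a subtree $T[X]$. Fix a preorder of $T$, and sort the children of each cluster by their first vertices in it. Halve this list repeatedly until single children remain. The vertex sets that arise, over all clusters, are the {\em blocks}. They form a binary tree with root $V$ and $n$ single vertices as leaves, and every cluster is a block. Number the vertices in leaf order, so that every block is an interval. The {\em home} of a block $B\ne V$ is the smallest cluster that strictly contains it.

\emph{Keys.} The algorithm opens blocks from the top down. A block is {\em waiting} if it is unopened and all blocks above it are open. The waiting blocks partition the non-fixed vertices. Each has a key that never increases and satisfies
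\begin{equation}\label{eq:key}
\min_{v\in B}\cost[v]\ \le\ \key(B)\ \le\ \min_{v\in B}D[v].
\end{equation}
Algorithm $SP_C$ uses the right-hand side as the key. Section~\ref{sec:ap} makes another choice, so our lemmas assume only \eqref{eq:key}.

Each open cluster $X$ has a {\em calendar} holding the waiting blocks whose home is $X$. Such a block is {\em due} if its key is less than $C[X]+\tau(X)$.

\begin{figure}[htb]
\begin{center}
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=xx\=xx\=xx\=\kill
open($V$); advance($V,\infty$);\\[4pt]
{\bf procedure} advance($X,b$)\\
\>{\bf while} $X$ has a non-fixed vertex and $C[X]<b$ {\bf do}\\
\>\>// Step 1: open the due blocks\\
\>\>{\bf while} the calendar of $X$ has a due block $B$ {\bf do}\\
\>\>\>remove $B$; open($B$);\\
\>\>// Step 2: let the open children catch up\\
\>\>{\bf forall} $Y\in active[X]$\\
\>\>\>advance($Y,\ C[X]+\tau(X)$);\\
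\>\>\>if all of $Y$ is fixed, remove $Y$ from $active[X]$;\\
\>\>// Step 3: raise the lower bound\\
\>\>$C[X]:=C[X]+\tau(X)$;\\[4pt]
{\bf procedure} open($B$)\\
\>{\bf if} $B=\{z\}$ {\bf then}\\
\>\>mark $z$ fixed;\\
\>\>{\bf forall} edges $a=(z,v)$ with $v$ non-fixed\\
\>\>\>$D[v]:=\min(D[v],\ D[z]+w_\pi(a))$;\\
\>{\bf else}\\
\>\>{\bf if} $B$ is a cluster {\bf then}\\
\>\>\>$C[B]:=\key(B)$; $active[B]:=\{\}$;\\
\>\>\>if $B\ne V$, add $B$ to $active[home(B)]$;\\
\>\>put both halves of $B$ in the calendar of their home;
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Algorithm $SP_C$ on a normal graph}\label{fig:sp}
\end{figure}

The algorithm appears in Fig.~\ref{fig:sp}. We call one iteration of the outer loop of advance$(X,b)$ a {\em round} of $X$. An open cluster has a non-fixed vertex exactly when its calendar or its active list is nonempty.

Consider the broom with the centered weights of Section~\ref{sec:center}. The path is one cluster. The children of $V$ are this cluster and the $q$ leaves, and $\tau(V)=(q+2)/6$. The leaves have equal potentials, so their labels still differ by at most $q$. All of them are fixed within six rounds of $V$, and they are never sorted.

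\begin{lemma}\label{lem:inv}
The algorithm maintains the following invariants.\\
(a) If $v$ is fixed, then $D[v]=\cost[v]$.\\
(b) If $X$ is an open cluster and $v\in X$ is non-fixed, then $C[X]\le\cost[v]$.
\end{lemma}
\begin{proof}
We always have $D\ge\cost$. When $V$ is opened, $C[V]$ is at most the least initial label, so (b) holds. Assume that the invariants have held so far, and consider a moment in Step 1 of a round of $X$, outside any call to open.

Every cluster above $X$ is then in Step 2 of a round. For the parent $X'$ of $X$, the loop condition gives $C[X]<C[X']+\tau(X')$. By (P2), $C[X]+2\tau(X)\le C[X']+2\tau(X')$. Repeating this argument upward, we get
\begin{equation}\label{eq:nest}
C[X]+2\tau(X)\le C[W]+2\tau(W)
\end{equation}
for every cluster $W\supseteq X$.

{\em Claim.} Let $Y$ be a child of $X$, and let $v\in Y$ be non-fixed with $\cost[v]<C[X]+\tau(X)$. Then some non-fixed $y\in Y$ has $D[y]\le\cost[v]$.

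Take an optimal path to $v$. Let $y$ be the vertex after its last fixed vertex, or its first vertex if none is fixed. By (a), $D[y]=\cost[y]\le\cost[v]$. Suppose $y\notin Y$. Then the path enters $Y$ by an edge from some non-fixed vertex $u$. The smallest cluster $W$ containing both ends of this edge contains $X$. By (b), (P1) and \eqref{eq:nest},
\[
\cost[v]\ge C[W]+2\tau(W)>C[X]+\tau(X),
\]
a contradiction. This proves the claim.

Three actions could violate the invariants. First, a due block $\{v\}$ may be opened. By \eqref{eq:key} the claim applies with $Y=\{v\}$, and gives $D[v]=\cost[v]$.

Second, a due child cluster $Y$ may be opened. If some $v\in Y$ had $\cost[v]<\key(Y)$, the claim would give a label in $Y$ below $\key(Y)$, contrary to \eqref{eq:key}. So (b) holds for $Y$.

Third, Step 3 raises $C[X]$ to $b'=C[X]+\tau(X)$. At the end of Step 1 no block of $X$ is due. Each block in its calendar is a union of children, so by the claim and \eqref{eq:key} all vertices of these blocks have cost at least $b'$. Any other vertex of $X$ that is non-fixed after Step 2 lies in an open child $Y$ with $C[Y]\ge b'$. Its cost is at least $b'$ by (b) for $Y$.
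\end{proof}

We next implement the calendars. The {\em lifetime} of a block is the number of times the bound of its home is raised while the block is waiting.

\begin{lemma}\label{lem:cal}
A calendar can be maintained in $O(1)$ time per round, $O(1)$ time per decrease of a key, and $O(\log(2+L))$ time for each block of lifetime $L$, all amortized.
\end{lemma}
\begin{proof}
Let $i$ count the times $C[X]$ has been raised, and write $\tau=\tau(X)$. Each block has an integer exponent $h$, initially $0$. To {\em schedule} a block, decrement $h$ as long as $h\ge0$ and its key is less than $C[X]+2^h\tau$. If $h$ becomes negative, put the block on the due list. Otherwise put it on the alarm list for round $i+2^h$, and record its {\em guard} $C[X]+2^h\tau$. The guard is the value that $C[X]$ will have in that round.

A block is scheduled when it is inserted. A block on an alarm list is taken off and scheduled again in two cases: when its key drops below its guard, and when its alarm round begins. In the second case $h$ is first incremented. Thus, once the alarms of a round have been handled, every block on an alarm list has key at least $C[X]+\tau$, and the due list is correct.

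Until its first decrement, a block waits $1,2,4,\ldots$ rounds between alarms, and reaches exponent $h$ at age $2^h-1$. So $h$ rises to at most $\log_2(1+L)$ in this phase.

After any scheduling that decrements $h$ and sets an alarm, the key is less than the guard plus $2^h\tau$. We claim that the next scheduling ends with a smaller exponent. If it is caused by the alarm, then $C[X]$ equals the guard, so both $h+1$ and $h$ are rejected. If it is caused by a decrease, then the key is below the guard, which is at most $C[X]+2^h\tau$, so $h$ is rejected. By induction, the exponent falls at every later scheduling. The total work for the block is $O(\log(2+L))$.

An alarm set at count $i$ is for a round at most $2i+1$. So the array of alarm lists and the table of the values $2^h\tau$ can be extended on demand, at constant amortized cost per round.
\end{proof}

The next lemma is where we use that $\pi$ is centered.

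\begin{lemma}\label{lem:time}
The algorithm fixes every vertex. Apart from the maintenance of keys, it takes $O(\kappa e)$ time.
\end{lemma}
\begin{proof}
For an edge $a=(u,v)$ let $\delta(a)=|\cost[v]-\cost[u]|$. For a cluster or single vertex $X$, let $\delta(X)$ be the sum of $\delta$ over $T[X]$. For a block $B$, let $\spread(B)$ be the difference between the largest and smallest costs in $B$. For a cluster $X$ we have $\spread(X)\le\delta(X)$, and we put $\sigma(X)=\delta(X)/\tau(X)$.

Let $a$ be an edge of $T$ of level $j$. Since $T$ is a minimum spanning tree, the smallest cluster containing both ends of $a$ has width $t_j/2>\lambda(a)/4$. The widths above it at least double each time. By Lemma~\ref{lem:var} with $d=\cost$,
\begin{equation}\label{eq:sigma}
\sum_X\sigma(X)\le8\sum_{a\in T}\frac{\delta(a)}{\lambda(a)}=O(\kappa e).
\end{equation}

{\em Rounds and calls.} By \eqref{eq:key}, $C[X]$ starts at no less than the smallest cost in $X$. By Lemma~\ref{lem:inv}(b), it is at most the largest cost in $X$ whenever a round begins. So $X$ has at most $1+\sigma(X)$ rounds. In particular advance$(V,\infty)$ ends, and every vertex is then fixed.

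A child cluster $Y$ is opened when its smallest cost is below $C[X]+\tau(X)$. It is advanced only in rounds in which $C[X]$ is at most its largest cost. So it is advanced at most $2+\spread(Y)/\tau(X)\le2+\sigma(Y)$ times.

{\em Calendars.} Fix a cluster $X$ with children $Y_1,\ldots,Y_k$ in order. Its calendar receives the two halves of each block $B$ that is a union of two or more of these children. As in the previous paragraph, each half has lifetime at most $1+\spread(B)/\tau(X)$.

Let $r_i$ be the first vertex of $Y_i$ in the preorder, and put $\gamma_i=|\cost[r_{i+1}]-\cost[r_i]|$. A depth-first tour of $T[X]$ meets $r_1,\ldots,r_k$ in this order and crosses each edge twice. Hence $\sum_i\gamma_i\le2\delta(X)$. For $B=Y_x\cup\dots\cup Y_y$ we have
\[
\spread(B)\le\sum_{i=x}^{y}\delta(Y_i)+\sum_{i=x}^{y-1}\gamma_i .
\]
So disjoint blocks of this kind have total spread at most $3\delta(X)$.

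At depth $j$ of the halving there are at most $2^j$ such blocks. They are disjoint, and they exist only if $2^j<k$. Use Lemma~\ref{lem:cal}, the bound $\log(3+z)=O(1+\sqrt z)$, and the Cauchy--Schwarz inequality. The halves of these blocks cost $O(2^j+\sqrt{2^j\sigma(X)})$ in total. Summing over $j$ gives $O(k+\sqrt{k\sigma(X)})=O(k+\sigma(X))$.

The clusters have fewer than $2n$ children in total, and each edge is relaxed at most once. The lemma follows from \eqref{eq:sigma}.
\end{proof}

\begin{theorem}\label{thm:sp}
Any directed graph with lower bounds $\ell\ge0$ can be preprocessed deterministically in $e^{1+o(1)}$ time so that, for any source and any weights $\kappa$-close to $\ell$, $SP_C$ computes all shortest path costs in $O(e(\kappa+\log\alpha(e,n)))$ time.
\end{theorem}
\begin{proof}
A cycle of $\ell$-weight zero also has $w$-weight zero. So we contract the strong components of the edges with $\ell=0$ and delete the loops. Every strong component of the resulting graph is normal or a single vertex. For each normal component we compute a centered potential by Theorem~\ref{thm:center}, and then its blocks. Single vertices get potential zero.

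A query sets $D[v_0]=0$ and all other labels to $\infty$, and processes the components in topological order. A component with no finite label is skipped. Otherwise we run Fig.~\ref{fig:sp} on it, or just fix it if it is a single vertex, and relax the edges that leave it. By Lemmas~\ref{lem:inv} and~\ref{lem:time} and induction on the components, this yields all reduced costs. Adding $\pi(v)-\pi(v_0)$ restores the true cost of $v$.

For the keys we apply Fact~\ref{f:sf} to the pairs $(D[v],v)$, with the vertex orders of the components concatenated. Opening a block is a split, and a successful relaxation is a decrease. Each waiting block is recorded at the vertex that attains its minimum, so a minimum query at $v$ also identifies the block of $v$. There are $O(e)$ operations in all.
\end{proof}

\section{Algorithm $AP_C$: Using Runs on the Reversed Graph}\label{sec:ap}

We now take $\ell=w$, so that $\kappa=1$. Only the keys keep a run from being linear. Observe that \eqref{eq:key} lets us replace the minimum label of a set by its true minimum cost, if we know it. That value never changes during a run. Moreover, one run on the reversed graph, started from the set, finds it for all sources at once.

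Let the graph be normal. For vertex sets $S$ and $Q$, let $\dist(S,Q)$ be the least reduced cost of a path from $S$ to $Q$. A {\em forward run} from $S$ starts with label $0$ on $S$ and $\infty$ elsewhere, and computes $\dist(S,v)$ for all $v$. A {\em backward run} does the same with every edge reversed and its reduced weight kept, and computes $\dist(v,S)$. The potential $-\pi$ is centered for the reversed graph and gives the same $\lambda$. So both kinds of run use the same blocks, and Section~\ref{sec:sp} applies to both.

For a power of two $k$, cut the vertex order into consecutive {\em $k$-chunks} of $k$ vertices, the last of which may be shorter. Let $K$ be the least power of two with $K\ge n$. The only $K$-chunk is $V$, and all distances to and from it are zero. The algorithm is given in Fig.~\ref{fig:ap}. Its last stage has $k=1$ and produces all distances.

\begin{figure}[htb]
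\begin{center}
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=xx\=xx\=\kill
compute a centered potential and the blocks;\\
{\bf for} $k:=K/2,\ K/4,\ \ldots,\ 1$ {\bf do}\\
\>{\bf forall} $k$-chunks $S$\\
\>\>{\bf forall} $2k$-chunks $Q$ \quad // from the previous stage\\
\>\>\>$\dist(S,Q):=\min_{v\in S}\dist(v,Q)$;\\
\>\>\>$\dist(Q,S):=\min_{v\in S}\dist(Q,v)$;\\
\>\>run forward from $S$ using the values $\dist(S,Q)$;\\
\>\>run backward from $S$ using the values $\dist(Q,S)$;
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Algorithm $AP_C$ on a normal graph}\label{fig:ap}
\end{figure}

\begin{lemma}\label{lem:chunk}
Given $\dist(S,Q)$ for every $2k$-chunk $Q$, a forward run from $S$ can be done in $O(e\log 2k)$ time. The same holds for a backward run, given the values $\dist(Q,S)$.
\end{lemma}
\begin{proof}
By symmetry, consider a forward run. Define $\key(B)$ as the smaller of two numbers. The first is the minimum of $\dist(S,Q)$ over the $2k$-chunks $Q\subseteq B$. The second is the minimum of $D[v]$ over the vertices $v\in B$ whose chunk is not contained in $B$. An empty minimum is $\infty$. Since $\dist(S,Q)$ is the least cost in $Q$, this key satisfies \eqref{eq:key}, and it never increases.

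The first number is computed for all blocks before the run, bottom up, in $O(n)$ time. Indeed, every chunk contained in $B$ is contained in one of its halves, except possibly for one chunk that straddles them.

The second number involves at most two {\em pieces} of chunks, one at each end of $B$. For each chunk we keep a balanced tree of its labels, which supports updates and range minima. We also keep a search tree of the pieces that lie in the chunk, each pointing to its waiting block. Opening a block changes $O(1)$ pieces. When $D[v]$ decreases, we update the first tree and look for a piece containing $v$. If there is one, we recompute the key of its block; otherwise no key changes. Each of these $O(e)$ operations takes $O(\log2k)$ time. The rest of the run takes $O(e)$ time by Lemma~\ref{lem:time}.
\end{proof}

\begin{theorem}\label{thm:ap}
For a directed graph with $n$ vertices, $e\ge n$ edges, real weights and no negative cycle, $AP_C$ computes all shortest path costs deterministically in $O(ne)$ time. The only operations it needs on real numbers are additions and comparisons.
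\end{theorem}
\begin{proof}
First make the weights nonnegative by Johnson's reweighting \cite{johnson}, in $O(ne)$ time. Contract the strong components of the edges of weight zero and delete the loops. Let $U$ be the total remaining weight. If $U=0$, a graph search from each vertex solves the problem. Otherwise add a cycle through all vertices whose edges have weight $2U$. The graph is now normal. Finite distances are unchanged, and a distance exceeds $U$ exactly when it was infinite before.

The preprocessing takes $e^{1+o(1)}$ time, which is $O(ne)$ because the input has $e\le n^2$. Stage $k$ of Fig.~\ref{fig:ap} has $O(n/k)$ chunks $S$. For each of them, the values for all $Q$ take $O(n)$ time, and the two runs take $O(e\log2k)$ time by Lemma~\ref{lem:chunk}. With $k=2^j$, the total is
\[
O\Bigl(ne\sum_{j\ge0}\frac{j+1}{2^j}\Bigr)=O(ne).
\]

It remains to remove halving and subtraction. Halving is used only to form the numbers $\eta_i=\theta_i/P$, $\eta_i/4$ and $t_j/2$. Multiply all weights of the normal graph by $4P$ through repeated doubling. Each $\theta_i$ is the weight of an edge, so $\eta_i/4$ is the unscaled weight of that edge. Instead of halving $t_j$, double all reduced weights. Neither change affects which paths are shortest.

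For subtraction, store each real as a pair $(x,y)$ that stands for $x-y$, as in \cite{pr}. Sums, differences and comparisons of pairs take $O(1)$ additions and comparisons. Finally, for each source, the computed distances identify in $O(e)$ time the input edges that lie on shortest paths. A search along these edges, adding up the input weights, gives the costs as single real numbers.
\end{proof}

\section{Conclusions and Future Work}

Once the lower bounds of a directed graph are centered, shortest path costs vary slowly along its edges on average, whatever the source. This allows the heap to be replaced by lower bounds that rise in equal increments. After almost linear preprocessing, a query takes $O(e\log\alpha(e,n))$ time for all weights within a constant factor of the bounds. The all-pairs problem with real weights takes $O(ne)$ time in total.

We have not improved the time for a single source without preprocessing; doing so by this method would need a much faster way to center a graph. We have also proved no bound on parallel time. It would be interesting to know how much parallelism the rounds of $SP_C$ offer, and whether its dependence on $\kappa$ can be made logarithmic.

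\end{document}
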